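\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.45cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IF}{\mathbb{F}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Dp}{\mathbb{D}_p^n}
\newcommand{\Dinf}{\mathbb{D}_{\infty}^n}
\newcommand{\Dtb}{\mathbb{D}_{2,\beta}^n}
\newcommand{\Dinfb}{\mathbb{D}_{\infty,\beta}^n}
\newcommand{\binfb}{\mathbb{B}_{\infty,\beta}^n}

\title{\bfseries A short proof for critical intersections\\ of self-adjoint Schatten $2$- and $\infty$-balls}
\author{Claude}
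\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Sonnleitner and Th\"ale determined the limiting volume of the intersection of the volume-normalized Schatten $2$-ball of complex Hermitian matrices with a dilate of the volume-normalized Schatten $\infty$-ball. At the critical dilation $e^{1/4}$ the limit is the square of a Tracy--Widom probability. We give a short proof whose only non-elementary input is the Tracy--Widom limit law for the largest eigenvalue. The asymptotic independence of the two spectral edges is obtained by Gaussian integration by parts and an exchange of two eigenvalues. The proof also covers real and quaternionic self-adjoint matrices. Finally, we reprove the companion theorem on $\ell_p^n$-balls and cubes, $1\le p<\infty$, and correct its critical value for $p>1$.
\end{abstract}

\section{Introduction}

How much of a high-dimensional convex body of volume one lies in a given dilate of another? The classical example is the family $\Dp$, $1\le p\le\infty$, of $\ell_p^n$-balls scaled to have volume one. For $q<\infty$ and $p\neq q$, Schechtman and Schmuckenschl\"ager \cite{SS91} showed that $\vol_n(\Dp\cap t\mathbb{D}_q^n)$ tends to $0$ below a critical value of $t$ and to $1$ above it. At the critical value the limit is $1/2$, see \cite{Sch98,Sch01} and also \cite{KPT19}.

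Sonnleitner and Th\"ale \cite{ST25} studied the case $q=\infty$, for $\ell_p^n$-balls and for their matrix analogues. Our aim is a simpler proof of their main theorem, which is the one about matrices. We begin with the classical case, which takes only a few lines.

\begin{theorem}\label{thm:lp}
Let $1\le p<\infty$, $t>0$ and $t_{p,\infty}:=e^{-1/p}\Gamma(1+1/p)^{-1}$. Then $\vol_n(\Dp\cap t\Dinf)\to0$ as $n\to\infty$, and
\[
\lim_{n\to\infty}\vol_n(\Dp\cap t(\log n)^{1/p}\Dinf)=
\begin{cases}
0&\colon t<t_{p,\infty}\\
e^{-1}&\colon t=t_{p,\infty}\text{ and }p=1\\
1&\colon t=t_{p,\infty}\text{ and }p>1\\
1&\colon t>t_{p,\infty}.
\end{cases}
\]
\end{theorem}

\begin{remark}
This is \cite[Theorem 2]{ST25} except in the third case, where the value $0$ is stated there (we refer to the arXiv version throughout). The discrepancy comes from the sign of the term $\frac{1-p}{p}\log(p\log n)$ in the centering sequence $A_n^{(p)}$ of that paper, which should be added and not subtracted.
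\end{remark}

We turn to matrices. For $\beta=1,2,4$ let $\IF_\beta$ be $\IR$, $\mathbb{C}$, $\mathbb{H}$, respectively. The self-adjoint $n\times n$ matrices over $\IF_\beta$ form a Euclidean space $H_n(\IF_\beta)$ with inner product $\langle A,B\rangle=\operatorname{Re}\tr(AB)$, volume $\vol_{\beta,n}$ and dimension
\[
d=d_n:=n+\beta\frac{n(n-1)}{2}.
\]
The Schatten norm $\|A\|_p$ is the $\ell_p$-norm of the $n$ eigenvalues of $A$. In particular, $\|A\|_2^2=\langle A,A\rangle$. We write $\mathbb{B}_{p,\beta}^n$ for the unit ball of this norm and $\mathbb{D}_{p,\beta}^n$ for its dilate of volume one. For finite $p\neq q$, a zero-one law for the intersections of these bodies is due to Kabluchko, Prochno and Th\"ale \cite{KPT20}. Exponential rates away from the threshold were found by Wang and Zeng \cite{WZ26}, and finer volume asymptotics by Sonnleitner \cite{Son25}.

Let $G$ be a standard Gaussian vector in $H_n(\IF_\beta)$, that is, a GOE, GUE or GSE matrix with density $(2\pi)^{-d/2}e^{-\|A\|_2^2/2}$. Denote the largest eigenvalue of a matrix $A$ by $\lambda(A)$ and put
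\[
\xi_n^{\pm}:=2n^{2/3}\Big(\frac{\lambda(\pm G)}{\sqrt{2\beta n}}-1\Big).
\]
The variables $\xi_n^+$ and $\xi_n^-$ describe the two ends of the spectrum and have the same law. The only theorem we take from random matrix theory is the one that defines the Tracy--Widom distribution.

\begin{proposition}[Tracy/Widom \cite{TW94,TW96}, see {\cite[Section 3.1]{AGZ10}}]\label{pro:TW}
For $\beta\in\{1,2,4\}$ there is a continuous distribution function $F_\beta$ such that $\IP[\xi_n^+\le x]\to F_\beta(x)$ for all $x\in\IR$, as $n\to\infty$.
\end{proposition}

Other conventions for $F_4$ differ by a dilation of the argument, which does not affect $F_4(0)$. For $\beta=2$, the first assertion of the next theorem is \cite[Theorem 3]{ST25}.

\begin{theorem}\label{thm:schatten}
For $\beta\in\{1,2,4\}$ and $t>0$,
\[
\lim_{n\to\infty}\vol_{\beta,n}(\Dtb\cap t\Dinfb)=
\begin{cases}
0&\colon t<e^{1/4}\\
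F_\beta(0)^2&\colon t=e^{1/4}\\
1&\colon t>e^{1/4}.
\end{cases}
\]
Moreover, if $t$ is replaced by $e^{1/4}(1+\frac{x}{2}n^{-2/3})$ with $x\in\IR$ fixed, then the limit is $F_\beta(x)^2$.
\end{theorem}

The square appears because the two edges of the spectrum are asymptotically independent. This is the main difficulty beyond Proposition~\ref{pro:TW}. In \cite{ST25} it is quoted from the literature, which is what restricts the result there to $\beta=2$. We prove it directly, from an inequality valid for every $n$.

\begin{proposition}\label{pro:cov}
Let $\beta\in\{1,2,4\}$ and $n\ge1$, and let $f,g\colon\IR\to\IR$ be bounded $C^1$-functions with bounded derivatives. Then
\begin{equation}\label{eq:cov}
\big|\Cov\big(f(\lambda(G)),g(\lambda(-G))\big)\big|\le\frac{\|f'\|_\infty\|g'\|_\infty}{n}.
\end{equation}
Consequently, $(\xi_n^+,\xi_n^-)$ converges in distribution to a pair of independent random variables, each with distribution function $F_\beta$.
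\end{proposition}

The second assertion confirms \cite[Conjecture 4]{ST25}. Let us compare the argument with earlier ones.
\begin{itemize}
\item[1.] For $\beta=2$, asymptotic independence was proved by Bianchi, Debbah and Najim \cite{BDN10} using the series expansion of Fredholm determinants. Bornemann \cite{Bor10} gave a shorter proof, which also yields a correction term and rests on Plancherel--Rotach asymptotics in trace norm. Another route to the limit law of $\|G\|_\infty$ splits the singular values of the GUE into two independent ensembles \cite{For06,EL15} and then uses the edge limits of these, see \cite{LW18}. For random regular graphs, Huang, McKenzie and Yau \cite{HMY24} explain how their proof of edge universality extends to give two independent limits with law $F_1$.

The proof of \eqref{eq:cov} uses no kernel, determinant or asymptotic estimate. It starts from the Gaussian covariance identity, which Chatterjee \cite{Cha08} used to relate the variance of $\lambda(G)$ to the overlap of top eigenvectors of correlated matrices. We apply the identity to opposite edges, where the expected overlap is at most $1/n$ by symmetry (Lemma~\ref{lem:overlap}). We have not found this use of it in the literature.

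\item[2.] The rest of the proof in \cite{ST25} involves the Weyl and Selberg integration formulas, volume asymptotics and a representation of the eigenvalues from \cite{KPT20}, and a central limit theorem for linear spectral statistics. We replace these by classical elementary tools: Chebyshev's inequality for one gamma variable, the Cholesky decomposition and one Riemann sum.
\end{itemize}

Section~\ref{sec:frame} contains a reduction common to both theorems. Theorem~\ref{thm:lp} is proved in Section~\ref{sec:lp}. Theorem~\ref{thm:schatten} and Proposition~\ref{pro:cov} are proved in Section~\ref{sec:schatten}, which does not depend on Section~\ref{sec:lp}.

\section{A general framework}\label{sec:frame}

If $Y$ is uniformly distributed on a body $D$ of volume one, then $\vol(D\cap L)=\IP[Y\in L]$ for every Borel set $L$. We express $Y$ through a more convenient random vector. This is a variant of the standard representations in \cite{SZ90,RR91,BGMN05}, arranged so that the volume of the unit ball drops out. As usual, $R_n=O_{\IP}(a_n)$ means that $R_n/a_n$ is tight.

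\begin{lemma}\label{lem:rep}
Fix $1\le p<\infty$. Let $\|\cdot\|$ be a norm on a $d$-dimensional Euclidean space, let $D$ be its ball of volume one, and define $c>0$ by $c^d=\int e^{-\|x\|^p}\dd x$. There are a random vector $X$ with density $c^{-d}e^{-\|x\|^p}$ and a random variable $\theta>0$ such that
\[
Y=\frac{\theta X}{c\,e^{1/p}}
\]
is uniformly distributed on $D$. The law of $\theta$ depends only on $d$ and $p$, and $\theta=1+O_{\IP}(d^{-1/2})$ as $d\to\infty$.
\end{lemma}

\begin{proof}
Let $Z$ be uniform on the unit ball $B$, and let $S$ be independent of $Z$ with density $s^{d/p}e^{-s}/\Gamma(1+d/p)$ on $(0,\infty)$. Then $X:=S^{1/p}Z$ has density
\[
\int_{\|x\|^p}^\infty\frac{1}{s^{d/p}\,\vol(B)}\cdot\frac{s^{d/p}e^{-s}}{\Gamma(1+d/p)}\,\dd s=\frac{e^{-\|x\|^p}}{\vol(B)\,\Gamma(1+d/p)}.
\]
Hence $c^d=\vol(B)\Gamma(1+d/p)$, and $Y:=\vol(B)^{-1/d}Z$ has the stated form with $\theta^p=e\,\Gamma(1+d/p)^{p/d}/S$. By Stirling's formula, the numerator is $\frac dp(1+O(d^{-1}\log d))$. Since $S$ has mean and variance $1+d/p$, Chebyshev's inequality gives $S=\frac dp(1+O_{\IP}(d^{-1/2}))$.
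\end{proof}

No independence between $\theta$ and $X$ is claimed or needed.

\section{Proof of Theorem \ref{thm:lp}}\label{sec:lp}

Apply Lemma~\ref{lem:rep} to $\ell_p^n$. Here $c=2\Gamma(1+1/p)$, so $2Y=t_{p,\infty}\theta X$. The variables $|X_i|^p$ are independent with density $y^{1/p-1}e^{-y}/\Gamma(1/p)$ on $(0,\infty)$. Let $M_n$ be their maximum and put $\tau:=(t/t_{p,\infty})^p$. Since $\Dinf=[-\frac12,\frac12]^n$,
\begin{equation}\label{eq:lp}
\vol_n(\Dp\cap t(\log n)^{1/p}\Dinf)=\IP[M_n\le\tau\log n+\eta_n],
\end{equation}
where $\eta_n:=\tau(\theta^{-p}-1)\log n\to0$ in probability. For fixed $x\in\IR$, the tail of the gamma distribution gives
\[
n\,\IP[|X_1|^p>\tau\log n+x]\sim e^{-x}\,\frac{n^{1-\tau}(\tau\log n)^{1/p-1}}{\Gamma(1/p)}\to e^{-x}L.
\]
Here $L=\infty$ if $\tau<1$, $L=1$ if $\tau=p=1$, and $L=0$ in all other cases. Thus $\IP[M_n\le\tau\log n+x]\to\exp(-e^{-x}L)$. Taking $x=\pm\varepsilon$ and letting $\varepsilon\downarrow0$ shows that \eqref{eq:lp} tends to $e^{-L}$, which is the second assertion. The first follows by monotonicity, because any fixed $t$ is eventually smaller than $\frac12t_{p,\infty}(\log n)^{1/p}$. \qed

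\section{Proof of Theorem \ref{thm:schatten}}\label{sec:schatten}

Fix $\beta\in\{1,2,4\}$. We first need the volume radius of $\binfb$ up to a relative error $o(n^{-2/3})$. The following estimate also appears in \cite[Lemma 8]{ST25}. We derive it through the classical relation between the matrix beta and gamma integrals, cf.\ \cite[Chapter VII]{FK94}, and include the whole computation.

\begin{lemma}\label{lem:vol}
As $n\to\infty$,
\[
\vol_{\beta,n}(\binfb)^{1/d}=e^{3/4}\sqrt{\frac{\pi}{\beta n}}\,\big(1+O(n^{-1}\log n)\big).
\]
\end{lemma}

\begin{proof}
Let $\Omega$ be the cone of positive definite matrices. Each $S\in\Omega$ is uniquely of the form $T^*T$, with $T$ upper triangular and with diagonal entries $t_i>0$. Set $\det S:=\prod_it_i^2$. As coordinates we use the entries $(i,j)$ with $i\le j$, in lexicographic order. The volume $\dd S$ is $2^{(d-n)/2}$ times Lebesgue measure in these coordinates.

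The maps $T\mapsto T^*T$ and $A\mapsto T^*AT$ are both triangular in this order. Indeed, up to terms involving only earlier coordinates, their $(i,j)$-entries are $t_iT_{ij}$ and $t_it_jA_{ij}$. Their Jacobians are therefore
\[
\prod_{i=1}^n2t_i^{1+\beta(n-i)}\qquad\text{and}\qquad\prod_{i=1}^nt_i^{2+\beta(n-1)}=(\det S)^{d/n},
\]
respectively. Since $\tr S=\sum_{i\le j}|T_{ij}|^2$, the first Jacobian gives, for $a\ge0$,
\[
J(a):=\int_\Omega(\det S)^ae^{-\tr S}\,\dd S=(2\pi)^{(d-n)/2}\prod_{j=0}^{n-1}\Gamma\Big(1+a+\frac{\beta j}{2}\Big).
\]
Let $V$ be the volume of $\{A\colon0<A<I\}$, so that $\vol_{\beta,n}(\binfb)=2^dV$. By the second Jacobian, $\{A\colon0<A<S\}$ has volume $V(\det S)^{d/n}$. Substituting $S=A+B$, we get
\[
J(0)^2=\int_\Omega\int_\Omega e^{-\tr(A+B)}\,\dd A\,\dd B=V\,J(d/n),
\]
and hence
\begin{equation}\label{eq:vol}
\vol_{\beta,n}(\binfb)=2^d(2\pi)^{(d-n)/2}\prod_{j=0}^{n-1}\frac{\Gamma(1+\beta j/2)^2}{\Gamma(1+d/n+\beta j/2)}.
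\end{equation}

Put $m:=\beta n/2=d/n+O(1)$. Stirling's formula gives $\log\Gamma(1+y)=y\log y-y+O(\log n)$ uniformly for $0\le y\le4n$. So the logarithm of the $j$-th factor in \eqref{eq:vol} is $m\,h(j/n)+O(\log n)$, where
\[
h(x):=(x-1)(\log m-1)+2x\log x-(1+x)\log(1+x).
\]
The total variation of $h$ on $[0,1]$ is $O(\log n)$, and $\int_0^1h(x)\,\dd x=\frac34-\log(4\sqrt m)$. Comparing the sum over $j$ with the integral and using $mn=d+O(n)$, we find that the logarithm of the product is $d\,(\frac34-\log(4\sqrt m))+O(n\log n)$. Thus
\[
\vol_{\beta,n}(\binfb)^{1/d}=2\sqrt{2\pi}\cdot\frac{e^{3/4}}{4\sqrt m}\,\big(1+O(n^{-1}\log n)\big),
\]
which is the claim.
\end{proof}

We now deduce the theorem from Proposition~\ref{pro:cov}, whose proof follows afterwards.

\begin{proof}[Proof of Theorem~\ref{thm:schatten}]
Apply Lemma~\ref{lem:rep} with $p=2$ to the norm $\|\cdot\|_2/\sqrt2$. Then $c=\sqrt{2\pi}$ and we may take $X=G$. So $Y=\theta G/\sqrt{2\pi e}$ is uniform on $\Dtb$, with $\theta=1+O_{\IP}(n^{-1})$. It follows that
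\[
\vol_{\beta,n}(\Dtb\cap t\Dinfb)=\IP[W_n\le t],\qquad W_n:=\vol_{\beta,n}(\binfb)^{1/d}\,\|Y\|_\infty.
\]
By Lemma~\ref{lem:vol} and the identity $\|G\|_\infty=\max\{\lambda(G),\lambda(-G)\}$,
\[
e^{-1/4}W_n=\frac{\|G\|_\infty}{\sqrt{2\beta n}}\big(1+O_{\IP}(n^{-1}\log n)\big)
=\Big(1+\frac{\max\{\xi_n^+,\xi_n^-\}}{2n^{2/3}}\Big)\big(1+O_{\IP}(n^{-1}\log n)\big).
\]
By Proposition~\ref{pro:cov}, the limit law of $\max\{\xi_n^+,\xi_n^-\}$ has the continuous distribution function $F_\beta^2$. Since $n^{-1}\log n=o(n^{-2/3})$, Slutsky's theorem yields
\[
\IP\big[2n^{2/3}(e^{-1/4}W_n-1)\le x\big]\to F_\beta(x)^2,\qquad x\in\IR.
\]
This is the last assertion of the theorem, and $x=0$ is the critical case. It also shows that $W_n\to e^{1/4}$ in probability, which settles the cases $t\neq e^{1/4}$.
\end{proof}

It remains to prove Proposition~\ref{pro:cov}. We use two basic facts. First, conjugation by a unitary matrix over $\IF_\beta$ is an isometry of $H_n(\IF_\beta)$, so it preserves the law of $G$. Second, almost every $A$ has $n$ distinct eigenvalues. We write $v(A)$ for a unit eigenvector belonging to $\lambda(A)$. Only the projection $v(A)v(A)^*$ will matter, and it is well defined almost everywhere.

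The key observation is that the top eigenvector of a noisy copy of $A$ has, on average, its smallest weight on the bottom eigenvector of $A$. The proof is the usual argument that symmetric convex functions are Schur convex, cf.\ \cite[Chapter 3]{MOA11}.

\begin{lemma}\label{lem:overlap}
Let $A\in H_n(\IF_\beta)$ have eigenvalues $a_1<\dots<a_n$ with orthonormal eigenvectors $u_1,\dots,u_n$, and let $\sigma>0$. Then $v:=v(A+\sigma G)$ satisfies $\IE|u_1^*v|^2\le1/n$.
\end{lemma}

\begin{proof}
The numbers $p_j:=\IE|u_j^*v|^2$ add up to one. For $j>1$, exchanging the eigenvalues $a_1$ and $a_j$ of $A$ produces the matrix
\[
A_j:=A+(a_j-a_1)(u_1u_1^*-u_ju_j^*).
\]
It is unitarily conjugate to $A$, so $\lambda(A_j+\sigma G)$ and $\lambda(A+\sigma G)$ have the same law. Using $v$ as a test vector,
\[
\IE\lambda(A+\sigma G)=\IE\lambda(A_j+\sigma G)\ge\IE\,v^*(A_j+\sigma G)v=\IE\lambda(A+\sigma G)+(a_j-a_1)(p_1-p_j).
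\]
Hence $p_1\le p_j$ for all $j$, and so $p_1\le1/n$.
\end{proof}

The second ingredient is the Gaussian covariance identity, see for instance \cite{BGH01}. We recall its proof.

\begin{lemma}\label{lem:identity}
Let $G'$ be an independent copy of $G$ and put $G_\rho:=\rho G+\sqrt{1-\rho^2}\,G'$. For bounded Lipschitz functions $\varphi,\psi\colon H_n(\IF_\beta)\to\IR$,
\[
\Cov(\varphi(G),\psi(G))=\int_0^1\IE\langle\nabla\varphi(G),\nabla\psi(G_\rho)\rangle\,\dd\rho.
\]
\end{lemma}

\begin{proof}
By mollification and dominated convergence we may assume that $\varphi$ and $\psi$ are smooth. With $\dot G_\rho:=G-\rho(1-\rho^2)^{-1/2}G'$, the covariance equals
\[
\IE\big[\varphi(G)(\psi(G_1)-\psi(G_0))\big]=\int_0^1\IE\big[\varphi(G)\langle\nabla\psi(G_\rho),\dot G_\rho\rangle\big]\,\dd\rho.
\]
The Gaussian vector $\dot G_\rho$ has covariance $(1-\rho^2)^{-1}\mathrm{Id}$. It is uncorrelated with $G_\rho$, hence independent of it, and $G=\rho G_\rho+(1-\rho^2)\dot G_\rho$. Gaussian integration by parts in $\dot G_\rho$, with $G_\rho$ held fixed, turns the integrand into $\IE\langle\nabla\varphi(G),\nabla\psi(G_\rho)\rangle$.
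\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:cov}]
Since $\lambda(A)=\max_{|v|=1}\langle A,vv^*\rangle$, the function $\lambda$ is Lipschitz and $\nabla\lambda(A)=v(A)v(A)^*$ almost everywhere. Also $\langle uu^*,vv^*\rangle=|u^*v|^2$. Lemma~\ref{lem:identity} with $\varphi(A)=f(\lambda(A))$ and $\psi(A)=g(\lambda(-A))$ therefore gives
\[
\big|\Cov\big(f(\lambda(G)),g(\lambda(-G))\big)\big|\le\|f'\|_\infty\|g'\|_\infty\int_0^1\IE\,|v(G)^*v(-G_\rho)|^2\,\dd\rho.
\]
Fix $\rho\in(0,1)$ and condition on $G$. Then $-G_\rho$ is the fixed matrix $A=-\rho G$ plus $\sqrt{1-\rho^2}$ times the standard Gaussian matrix $-G'$. The vector $v(G)$ belongs to the \emph{smallest} eigenvalue of $A$. By Lemma~\ref{lem:overlap}, the integrand is at most $1/n$, which proves \eqref{eq:cov}.

As $\xi_n^\pm$ is an affine function of $\lambda(\pm G)$ with slope $\sqrt{2/\beta}\,n^{1/6}$, it follows that
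\[
\big|\Cov\big(f(\xi_n^+),g(\xi_n^-)\big)\big|\le\frac2\beta\,n^{-2/3}\,\|f'\|_\infty\|g'\|_\infty\to0.
\]
Taking sines and cosines for $f$ and $g$, we obtain for all $r,s\in\IR$ that
\[
\IE e^{ir\xi_n^++is\xi_n^-}-\IE e^{ir\xi_n^+}\,\IE e^{is\xi_n^-}\to0.
\]
By Proposition~\ref{pro:TW}, both marginals converge to the law $F_\beta$. L\'evy's continuity theorem now gives the joint convergence to an independent pair.
\end{proof}

\end{document}
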